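# Multi-task Representation Learning for Pure Exploration with an Unknown Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multi-task pure exploration usually give the learner a model in advance, such as a shared linear representation of known dimension. We show that the model need not be known. Suppose that the mean reward vectors of $M$ tasks with $n$ arms lie in an unknown symmetric convex set $\mathcal F$. This covers an arbitrary nonlinear representation followed by linear, kernel or Lipschitz heads. Let $N$ be the number of samples that the best adaptive algorithm knowing $\mathcal F$ needs to find an $\varepsilon$-optimal arm in one task. We give a single polynomial-time algorithm, $\mathtt{UniExpDes}$, that finds a $5\varepsilon$-optimal arm in all but an $\eta$ fraction of the tasks using
$$\tilde O\big((M+n^2/\eta)(N+\varepsilon^{-2})\big)$$
samples. It needs no features, candidate representations, rank or task diversity. We prove a worst-case lower bound that matches up to logarithmic factors. We also show that without either convexity or symmetry, matching the oracle can require $\exp(n^{\Omega(1)})$ tasks.

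## 1 Introduction

Related tasks can teach a learner which experiments are worth running. Du, Huang and Sun (2023) made this precise for best arm identification in linear bandits. If diverse task parameters lie in a $k$-dimensional subspace of $\mathbb R^d$, their cost per task scales with $k$ rather than $d$, as it would if the subspace were known. They left open the treatment of nonlinear representations and the proof of lower bounds.

In applications, even the form of the shared structure is unknown. Treatment effects may be nearly linear in drug properties that nobody has measured, or smooth with respect to an unknown notion of similarity. This suggests a broader question:

> *Can one efficient learner, given no model, explore each task as cheaply as an oracle that knows the best model for the tasks?*

We answer this question positively for every symmetric convex model. For example, the rewards may be $f_m=g_m\circ\phi$, where the shared map $\phi$ is arbitrary and the heads $g_m$ lie in a ball of any seminorm. The learner knows neither $\phi$ nor the seminorm.

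There are three obstacles. (i) There is no hypothesis class to fit, and a new task can be far from the convex hull of the tasks already seen. (ii) Fitting a rank-$k$ approximation is not enough, since exploration can amplify its error by $\sqrt k$. (iii) The informative arms may carry signals much weaker than $\varepsilon$, and measuring every training task at that precision is too expensive. We avoid estimating the model and learn an experimental design directly. The design is improved by running experiments on signed mixtures of tasks.

Our contributions are the following.

- **Matching every symmetric convex oracle.** With $M\ge n^2$ tasks, $\mathtt{UniExpDes}$ spends $\tilde O(N+\varepsilon^{-2})$ samples per task on average and fails on at most $n^2$ tasks, however large $M$ is (Theorem 4.1). Under task diversity, a variant solves all tasks (Theorem 4.2).
- **Low-dimensional representations exist automatically.** Tasks from any such model admit an approximate shared linear representation of dimension $\tilde O(1+\varepsilon^2N)$ (Theorem 4.3).
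- **Matching lower bounds.** Both the per-task term and the $n^2/\eta$ overhead are necessary (Theorems 5.1 and 5.2). Neither convexity nor symmetry can be dropped (Theorem 5.3).

## 2 Related Work

**Representation Learning.** The closest work is Du et al. (2023). Yang et al. (2021, 2022) and Hu et al. (2021) study the same shared-subspace model, mainly for regret. Duong et al. (2024, 2026) remove task diversity for sequential tasks on ellipsoids, in the later paper with an efficient algorithm. Lu et al. (2022) allow a known class of nonlinear representations with linear heads, and their per-task regret depends on the eluder dimension of the whole class. In Bayesian optimization, Wang et al. (2018) learn a Gaussian process prior, and Kassraie et al. (2022) learn a sparse combination of given kernels. All these works fix the form of the model. To our knowledge, no earlier algorithm competes with all symmetric convex models at once.

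**Pure Exploration with a Known Convex Model.** It is classical that non-adaptive linear methods are nearly optimal on symmetric convex classes (Bakhvalov, 1971; Wasilkowski, 1984; Donoho, 1994). Lemma 3.1 is a bandit version of this principle. Foster et al. (2022) and Chen et al. (2024) study the complexity of general convex models. These works assume that the model is known.

**Tools.** Reconstruction from a few selected points appears in transductive design (Yu et al., 2006). Our reweighting argument follows the pattern of Littlestone (1988) and Clarkson (1995), and capped dual weights come from soft-margin methods (Schölkopf et al., 2000). We also use Maurey's sparsification (see Zhang, 2002) and random projections for approximate rank (Lee and Shraibman, 2009). The lower bounds use arms that encode the best arm, as in Amin et al. (2011), and the set systems of Nisan and Wigderson (1994).

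## 3 Problem Formulation

**Notations.** A *design* is a vector $u\in\mathbb R^n_{\ge0}$. We write
$$|u|=\sum_yu(y),\qquad \|f\|_u^2=\sum_yu(y)f(y)^2,\qquad \operatorname{osc}(f)=\max f-\min f.$$
The vectors $e_x$ form the standard basis. The notation $\tilde O$ hides factors polylogarithmic in $n$, $M$ and the inverse accuracy and failure parameters.

**Multi-task Best Arm Identification.** There are $n\ge2$ arms and $M$ tasks with fixed, unknown mean vectors $f_1,\dots,f_M\in[-1,1]^n$. At each step, the learner picks a task $m$ and an arm $x$, and observes $f_m(x)$ plus independent $\mathcal N(0,1)$ noise. Finally it returns one arm per task.

Arm $x$ is $\varepsilon$-optimal for $f$ if $f(x)\ge\max f-\varepsilon$. The learner *succeeds at $(\varepsilon,\eta)$* if its arms are $\varepsilon$-optimal in all but at most $\eta M$ tasks.

**Models and the Oracle.** A *model* is a nonempty convex set $\mathcal F\subseteq\mathbb R^n$ with $\mathcal F=-\mathcal F$.

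For any set $\mathcal F$, consider the single-task algorithms that return an $\varepsilon$-optimal arm with probability at least $3/4$ for every $f\in\mathcal F$. They may know $\mathcal F$, sample adaptively and use unlimited computation. The *oracle complexity* $N(\mathcal F,\varepsilon)$ is the infimum of their worst-case expected sample counts.

We use two design values of a model:
$$\rho(\mathcal F,\varepsilon)=\min\{|v|:\ \|f\|_v\ge1\text{ for all }f\in\mathcal F\text{ with }\operatorname{osc}(f)>2\varepsilon\},$$
$$\kappa(\mathcal F,\zeta)=\min\{|u|:\ \|f\|_\infty\le\zeta+\|f\|_u\text{ for all }f\in\mathcal F\}.$$
The *effective dimension* is $k(\mathcal F,\zeta)=\max\{1,\kappa(\mathcal F,\zeta)\}$. The all-ones design shows that it is at most $n$.

**Lemma 3.1.** *For every model, $\rho(\mathcal F,\varepsilon)\le4N(\mathcal F,\varepsilon)$ and $k(\mathcal F,2\varepsilon)\le2+8\varepsilon^2\rho(\mathcal F,\varepsilon)$.*

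The following assumption is used only in Theorem 4.2.

**Assumption 3.2 (Diverse Tasks).** There are known $R\ge1$ and $\beta\in(0,1)$ such that, for every $z\in\mathbb R^n$, more than $\beta M$ tasks $j$ satisfy $|z^\top f_j|\ge\max_m|z^\top f_m|/R$.

The proofs of all numbered results are in the appendix.

## 4 Representation Learning for Best Arm Identification with an Unknown Model

### 4.1 Algorithm $\mathtt{UniExpDes}$

The learned representation consists of a design $u$ and, for each arm $x$, a *decoder*
$$w_x\in\mathcal W(u):=\Big\{w\in\mathbb R^n:\sum_yw(y)^2/u(y)\le1\Big\}.$$
We want $w_x^\top f_m\approx f_m(x)$ for most tasks. The constraint on the decoders lets us estimate all $n$ values $w_x^\top f_m$ from $\tilde O(|u|/\varepsilon^2)$ samples of task $m$.

Below, $C_1$ and then $C$ are chosen as sufficiently large absolute constants.

---

**Algorithm 1** $\mathtt{UniExpDes}(\varepsilon,\eta,\delta)$ (Universal Experimental Design)

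1. Set $(u,\{w_x\})\leftarrow\mathtt{LearnDes}(2\varepsilon,\eta/n,\delta/2)$.
2. In each task $m$, draw $\lceil C|u|\varepsilon^{-2}\log(nM/\delta)\rceil$ arms $y$ independently from $u/|u|$, and observe their rewards $r$.
3. For each $x$, let $\check f_m(x)$ be the median-of-means estimate from the values $|u|w_x(y)r/u(y)$. Return $\arg\max_x\check f_m(x)$ for task $m$.

---

The subroutine works with a pool of tasks $m_1,\dots,m_P$ and estimates $\hat f_1,\dots,\hat f_P$ of their means. For an integer $K\le P$, define
$$\mathcal A=\{\alpha\in\mathbb R^P:\|\alpha\|_1\le1,\ \|\alpha\|_\infty\le1/K\},\qquad g_\alpha=\sum_i\alpha_if_{m_i},\qquad\hat g_\alpha=\sum_i\alpha_i\hat f_i .$$

We call $g_\alpha$ a *virtual task*. It belongs to every model that contains the real tasks. To sample it at arm $y$, choose index $i$ with probability $|\alpha_i|$, pull $y$ in task $m_i$, and multiply the reward by $\operatorname{sign}(\alpha_i)$. With the remaining probability, record $0$.

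---

**Algorithm 2** $\mathtt{LearnDes}(\zeta,\beta,\delta)$

Set $\tau=\zeta/100$, $\Lambda=\log\frac{2nM}{\zeta\beta\delta}$ and $s=\lceil C\Lambda/\tau^2\rceil$. For each stage $K=2,4,8,\dots$ with $K\le2C_1n\log(2n)$, do the following.

1. Draw $P=\lceil CK\Lambda^2/\beta\rceil$ tasks $m_i$ uniformly with replacement. Set $u(y)=1/n$ for all $y$.
2. Repeat at most $K$ times:
   - **(a) Measure.** For each pool index $i$ and arm $y$, bring the number of samples up to $s\lceil u(y)\rceil$, and let $\hat f_i(y)$ be their mean. Different indices use separate samples.
   - **(b) Decode.** Let $\ell_x(w,\alpha)=\hat g_\alpha(x)-w^\top\hat g_\alpha$. For each $x$, find $w_x\in\mathcal W(u)$ and $\alpha_x\in\mathcal A$ such that
   $$\max_{\alpha\in\mathcal A}\ell_x(w_x,\alpha)\le V_x+\tau,\qquad V_x:=\min_{w\in\mathcal W(u)}\ell_x(w,\alpha_x)=\hat g_{\alpha_x}(x)-\|\hat g_{\alpha_x}\|_u .$$
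   - **(c) Test.** If $V_x\le\zeta+7\tau$ for all $x$, go to Step 4.
   - **(d) Reweight.** Pick $x$ with $V_x>\zeta+7\tau$. Take $Ks$ fresh samples of $g_{\alpha_x}$ at every arm, and let $\tilde g$ be the vector of means. Set
   $$u(y)\leftarrow u(y)\big(1+\tilde g(y)^2/\|\tilde g\|_\infty^2\big).$$
3. Go to the next stage.
4. **Validate.** Draw $P$ fresh tasks uniformly with replacement and measure them as in (a). If, for every $x$, at most $\beta P/2$ of them have $|\hat f(x)-w_x^\top\hat f|>\zeta+13\tau$, return $(u,\{w_x\})$. Otherwise go to the next stage.

If no stage returns, declare failure.

---

Step (b) solves a bilinear game over an ellipsoid and an explicit polytope. Projected gradient methods do this in time polynomial in $n$, $P$ and $1/\tau$. A large $V_x$ exhibits a virtual task that is large at $x$ but poorly detected by the current design. Step (d) adds weight to the arms that detect it.

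### 4.2 Theoretical Performance of $\mathtt{UniExpDes}$

Solving the tasks separately without a model takes $\tilde O(Mn/\varepsilon^2)$ samples. Our main result replaces the per-task cost $n/\varepsilon^2$ by the oracle's cost.

**Theorem 4.1.** *Let $\varepsilon\in(0,1/2]$ and $\eta,\delta\in(0,1]$. With probability at least $1-\delta$, $\mathtt{UniExpDes}$ succeeds at $(5\varepsilon,\eta)$ and runs in time $\operatorname{poly}(n,M,1/\varepsilon,1/\eta,\log(1/\delta))$. On the same event, for every model $\mathcal F$ containing $f_1,\dots,f_M$, its number of samples is*
$$\tilde O\left(\Big(M+\frac{n^2}{\eta}\Big)\frac{k(\mathcal F,2\varepsilon)}{\varepsilon^2}\right)\le\tilde O\left(\Big(M+\frac{n^2}{\eta}\Big)\Big(N(\mathcal F,\varepsilon)+\frac1{\varepsilon^2}\Big)\right).$$

**Remark 1.** Switching to uniform sampling after $\tilde O(Mn/\varepsilon^2)$ samples caps the cost at that order. The same algorithm covers all of the following cases.

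- *Nonlinear features with misspecified linear heads.* Suppose $|f_m(x)-h_m^\top\phi(x)|\le\xi$ for an arbitrary unknown $\phi:[n]\to\mathbb R^r$. The design of Lemma C.2 gives $\|f\|_\infty\le(1+\sqrt r)\xi+\|f\|_u$ on this model. Hence $k\le r$ whenever $2\varepsilon\ge(1+\sqrt r)\xi$. This is the $\sqrt r\,\xi$ accuracy that Lattimore et al. (2020) obtain with known features.
- *An unknown metric.* Suppose all tasks are 1-Lipschitz in some metric on the arms. Taking $u$ to be the indicator of a $2\varepsilon$-net shows that $k$ is at most the covering number.
- *An unknown kernel or smoothness class.* Balls of reproducing kernel Hilbert spaces are models. So are Hölder and Barron balls composed with any shared map.

**Theorem 4.2.** *Suppose Assumption 3.2 holds, and replace Step 1 of Algorithm 1 by $\mathtt{LearnDes}(\varepsilon/(3R),\beta,\delta/2)$. Let $k=k(\mathcal F,\varepsilon/(3R))$ for any model $\mathcal F$ containing the tasks. With probability at least $1-\delta$, the algorithm returns an $\varepsilon$-optimal arm in every task, and its number of samples is*
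$$\tilde O\left(\frac{Mk}{\varepsilon^2}+\frac{nk(k+1/\beta)R^2}{\varepsilon^2}\right).$$

**Remark 2.** Consider the setting of Du et al. (2023), with our noise and reward normalization and constant norm bounds. Their diversity condition implies Assumption 3.2 with $R^2,1/\beta=O(k)$, where $k$ is the rank. Using the known features gives the bound $\tilde O((Mk+\min\{n,dk\}k^3)/\varepsilon^2)$; see Appendix A.4. Their overhead scales at least as $d^3k^4/\Delta_{\min}^2$, where $\Delta_{\min}$ is the smallest gap. Their leading term is instance-dependent, whereas ours is worst-case.

**Theorem 4.3.** *Let $\mathcal F$ be a model and $\zeta>0$. Any $f_1,\dots,f_M\in\mathcal F$ lie within $\ell_\infty$ distance $2\zeta$ of a common subspace of dimension $O(k(\mathcal F,\zeta)\log(nM))$.*

With $\zeta=2\varepsilon$, this dimension is $O((1+\varepsilon^2N)\log(nM))$. For symmetric convex models, cheap exploration therefore implies an approximate shared linear representation.

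**Technical Novelty.** (i) Only $\tilde O(k)$ virtual tasks are measured at the fine precision $\varepsilon/\sqrt k$ on all arms. (ii) The cap $\|\alpha\|_\infty\le1/K$ forces each virtual task to average the noise of many pool tasks. This permits reuse of the pool while the design changes adaptively. (iii) The subspace of Theorem 4.3 is never computed. It is used only to bound the covering number of the decoders, so its error is not amplified in the final estimates.

## 5 Lower Bounds

In this section, an algorithm has *budget* $S$ if it never takes more than $S$ samples. Theorem 4.1 yields algorithms of this form by truncation.

The first bound shows that even a learner that knows the model pays separately for each task. It is a worst-case analogue of the additivity conjectured by Du et al. (2023).

**Theorem 5.1.** *Let $\mathcal F\subseteq[-1,1]^n$ be a model and $\eta\le1/16$. Suppose an algorithm with budget $S$ succeeds at $(\varepsilon,\eta)$ with probability at least $7/8$ whenever all tasks lie in $\mathcal F$. Then $S\ge M\rho(\mathcal F,\varepsilon)/64$.*

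For comparison, the leading term of Theorem 4.1 is $\tilde O(M(\rho(\mathcal F,\varepsilon)+\varepsilon^{-2}))$ by Lemma 3.1. The next bound matches the full rate.

**Theorem 5.2.** *There are absolute constants $c,C_0>0$ with the following property. Let $M\ge32$, $0<\eta\le1/16$, $\varepsilon\le1/11$ and $C_0\log^3(nM)\le k\le n$. Suppose an algorithm with budget $S$ succeeds at $(5\varepsilon,\eta)$ with probability at least $7/8$ whenever the tasks lie in some model with $N(\mathcal F,\varepsilon)\le k/\varepsilon^2$. Then*
$$S\ge\frac c{\varepsilon^2}\min\left\{\Big(M+\frac{n^2}\eta\Big)\frac k{\log^2(nM)},\ Mn\right\}.$$

Taking $\eta<1/M$ shows that solving every task costs $\Omega(Mn/\varepsilon^2)$ in the worst case. One must therefore allow exceptional tasks or add an assumption such as diversity.

**Theorem 5.3.** *Fix $\gamma>0$ and $\varepsilon\in(0,1/11]$. There is $c>0$ such that, for infinitely many $n$ and all $24\le M\le\exp(n^c)$, some family of instances has the following properties.*

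1. *In each instance, the tasks lie in a convex set $\mathcal F$ with $N(\mathcal F,\varepsilon)\le n^\gamma$.*
2. *They also lie in a symmetric set $\mathcal F'$ with $N(\mathcal F',\varepsilon)\le n^\gamma$.*
3. *Any algorithm that succeeds at $(5\varepsilon,1/16)$ with probability at least $3/4$ on every instance has budget $\Omega(M\sqrt n)$.*

**Remark 3.** A guarantee of this generality also fails for best policy identification. Take $n$ uniform contexts $s$, actions $a=\pm1$, and rewards $a\sigma_m(s)$ with independent random signs $\sigma_m(s)$. Every element of the symmetric convex hull is within mean absolute error $\varepsilon/4$ of an average of $O(\varepsilon^{-2})$ vectors from $\{0,\pm\sigma_m\}$. An oracle can evaluate the greedy policies of all these averages with $O(\varepsilon^{-4}\log(2M))$ samples. A learner that does not know the hull cannot predict any unsampled sign, so it needs $\Omega(Mn)$ samples.

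## 6 Conclusion and Future Work

We showed that one efficient algorithm competes with every symmetric convex model of a family of tasks. We also determined the worst-case price of not knowing the model, up to logarithmic factors. The comparison loses a factor of 5 in accuracy and uses the oracle's worst-case complexity. It remains open to find the best accuracy factor, to obtain gap-dependent guarantees, and to identify the models for which far fewer than $n^2$ tasks suffice.

# Appendix

## A Proofs for Algorithm $\mathtt{UniExpDes}$

### A.1 From an Adaptive Oracle to a Design

**Proof of Lemma 3.1.** Fix an oracle algorithm with finite worst-case expected cost. Let $T(y)$ be its expected number of pulls of $y$ under $0\in\mathcal F$.

Suppose $f\in\mathcal F$ has $\operatorname{osc}(f)>2\varepsilon$. The $\varepsilon$-optimal sets of $f$ and $-f$ are disjoint, so under $0$ the output lies in one of them with probability at most $1/2$. Under the corresponding sign of $f$, this probability is at least $3/4$. Lemma C.1 gives $\|f\|_T\ge1/2$. Thus $4T$ is feasible for $\rho$, and $\rho\le4N$.

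Now let $v$ attain $\rho$. If $\operatorname{osc}(f)>2\varepsilon$, apply the constraint to $\lambda f\in\mathcal F$ and let $\lambda$ decrease to $2\varepsilon/\operatorname{osc}(f)$. This gives $\operatorname{osc}(f)\le2\varepsilon\|f\|_v$. Hence every $f\in\mathcal F$ satisfies
$$\|f\|_\infty\le\operatorname{osc}(f)+|f(1)|\le2\varepsilon+2\varepsilon\|f\|_v+|f(1)|\le2\varepsilon+\|f\|_u,$$
where $u=8\varepsilon^2v+2e_1$. ∎

### A.2 Low-dimensional Structure

**Proof of Theorem 4.3.** Let $k=k(\mathcal F,\zeta)$, let $u$ attain $\kappa(\mathcal F,\zeta)$, and set $D=\operatorname{diag}(\sqrt u)$. Let $\mathcal H\subseteq\mathcal F$ be the convex hull of $\{\pm f_m\}$. For each $x$,
$$\max_{f\in\mathcal H}\min_{\|v\|_2\le1}\big(f(x)-v^\top Df\big)=\max_{f\in\mathcal H}\big(f(x)-\|f\|_u\big)\le\zeta.$$
By the minimax theorem and symmetry, there is $v_x$ with $\|v_x\|_2\le1$ and $|f(x)-v_x^\top Df|\le\zeta$ on $\mathcal H$. Let $V$ have rows $v_x^\top$, and put $a_m=Df_m$. Then
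$$f_m=Va_m+q_m,\qquad\|q_m\|_\infty\le\zeta.$$

The matrix $T=DV$ satisfies $\|T\|_F^2\le|u|\le k$. Splitting its singular values at $1/2$ gives $T=T_1+T_2$, with $\operatorname{rank}T_1\le4k$ and $\|T_2\|_{\rm op}\le1/2$. Since $a_m=Ta_m+Dq_m$,
$$a_m=(I-T_2)^{-1}T_1a_m+b_m,\qquad b_m:=(I-T_2)^{-1}Dq_m,\qquad\|b_m\|_2\le2\sqrt k\,\zeta.$$

Apply Lemma C.3 with $t=1/(2\sqrt k)$ to the vectors $v_x$ and $b_m$. We obtain a matrix $\Pi$ with $O(k\log(nM))$ rows such that $\|Vb_m-V\Pi^\top\Pi b_m\|_\infty\le\zeta$. Thus $f_m$ is within $2\zeta$ of
$$V(I-T_2)^{-1}T_1a_m+V\Pi^\top\Pi b_m.$$
These vectors lie in the sum of two fixed column spaces, of total dimension $O(k\log(nM))$. ∎

For the rest of A.2 and for A.3, fix $\zeta,\beta,\delta\in(0,1]$ and a model $\mathcal F$ containing the tasks. Write $k=k(\mathcal F,\zeta)$. Let $\delta'$ be $\delta/4$ divided by the number of possible stages, so that $\log(1/\delta')=O(\Lambda)$.

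**Lemma A.1 (Generalization).** *Consider a stage with $K\ge k$. With probability at least $1-\delta'$, the following holds for all $z$ with $\|z\|_1\le2\sqrt K$. If fewer than $K$ pool indices satisfy $|z^\top f_{m_i}|>\zeta+10\tau$, then at most $\beta M/4$ tasks satisfy $|z^\top f_m|>\zeta+12\tau$.*

**Proof.** We first cover the set $\{(z^\top f_m)_{m\le M}:\|z\|_1\le2\sqrt K\}$ in $\ell_\infty$. By Theorem 4.3, write $f_m=\bar f_m+r_m$, where $\|r_m\|_\infty\le2\zeta$ and the $\bar f_m$ span a space of dimension $k'=O(K\Lambda)$. Note that $\|\bar f_m\|_\infty\le3$.

The vectors $(z^\top\bar f_m)_m$ lie in a ball of radius $6\sqrt K$ in a space of dimension at most $k'$. They have a $\tau/2$-cover of size at most $(1+24\sqrt K/\tau)^{k'}$.

For the residuals, write $z=\mathbb EY$, where $Y$ takes values in $\{0\}\cup\{\pm2\sqrt Ke_y\}_y$. We have $|Y^\top r_m|\le4\sqrt K\zeta$. By Hoeffding's inequality and a union bound over $m$, some average $\bar Y$ of $q=\lceil128K(\zeta/\tau)^2\log(4M)\rceil$ such values satisfies $|(\bar Y-z)^\top r_m|\le\tau/2$ for all $m$. There are at most $(2n+1)^q$ such averages.

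Adding the two covers gives a $\tau$-cover $\Gamma$ with $\log|\Gamma|=O(K\Lambda^2)$. It does not depend on the pool.

Suppose $c\in\Gamma$ has more than $\beta M/4$ coordinates with $|c_m|>\zeta+11\tau$. The number of pool indices falling on these coordinates is binomial, with mean at least $\beta P/4\ge2K$. It is below $K$ with probability at most $e^{-\beta P/32}\le\delta'/|\Gamma|$. Take a union bound over $\Gamma$.

On the resulting event, suppose $z$ has more than $\beta M/4$ tasks with $|z^\top f_m|>\zeta+12\tau$. Its cover element is of the kind just considered. Hence at least $K$ pool indices have $|z^\top f_{m_i}|>\zeta+10\tau$. ∎

### A.3 Learning the Design

Generate the noise sequence of every pair $(i,y)$ in advance. The estimates in Step 2(a) are then defined simultaneously for all positive designs $u$.

**Lemma A.2 (Concentration of Virtual Tasks).** *With probability at least $1-\delta'$, all positive $u$ with $|u|\le K$ and all $\alpha\in\mathcal A$ satisfy*
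$$\|\hat g_\alpha-g_\alpha\|_\infty\le\tau,\qquad\|\hat g_\alpha-g_\alpha\|_u\le\tau.\tag{1}$$

**Proof.** For $l\in[K]$, let $\xi_{i,y,l}$ be the mean of the first $sl$ noise variables of the pair $(i,y)$. All these means are at most $\tau$ in absolute value, except with probability $2PnKe^{-s\tau^2/2}\le\delta'/2$. Since $\|\alpha\|_1\le1$, the first bound follows.

By convexity, it suffices to prove the second bound at the vertices of $\mathcal A$. Each vertex has exactly $K$ nonzero entries, all equal to $\pm1/K$, so there are at most $(2P)^K$ vertices. For a fixed vertex, the variables
$$Z_{y,l}=\sqrt{slK}\sum_i\alpha_i\xi_{i,y,l}$$
are standard Gaussian and independent across different arms. Moreover,
$$\|\hat g_\alpha-g_\alpha\|_u^2=\frac1{sK}\sum_y\frac{u(y)}{\lceil u(y)\rceil}Z_{y,\lceil u(y)\rceil}^2.$$

The weights $u(y)/\lceil u(y)\rceil$ lie in $[0,1]$ and total at most $K$. So the sum is at most the sum of its $\min\{K,n\}$ largest unweighted terms. There are at most $(nK)^K$ choices of these arms and their levels $l$.

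Since $\Pr(\chi_K^2>t)\le2^{K/2}e^{-t/4}$, the second bound fails with probability at most $(2\sqrt2\,PnKe^{-s\tau^2/4})^K\le\delta'/2$. ∎

A sample of a virtual task is unbiased and sub-Gaussian with variance proxy $2$. Step 2(d) uses fresh samples. Hence, with probability at least $1-\delta'$, every execution of that step in a stage satisfies
$$\|\tilde g-g_{\alpha_x}\|_\infty\le\tau/\sqrt K.\tag{2}$$

**Lemma A.3 (Number of Updates).** *Suppose (1) and (2) hold in stage $K$. Then $|u|\le j$ at the start of iteration $j$. If also $K\ge C_1k\log(2n)$, the stage reaches Step 4.*

**Proof.** Initially $|u|=1$. Consider an update with $|u|\le K$, and write $g=g_{\alpha_x}$ and $G=\|\tilde g\|_\infty$. The inequality $V_x>\zeta+7\tau$ and (1) give $g(x)-\|g\|_u>\zeta+5\tau$. By (2),
$$G-\|\tilde g\|_u>\zeta+3\tau.\tag{3}$$
The update therefore increases $|u|$ by $\|\tilde g\|_u^2/G^2<1$. The first claim follows by induction.

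Now suppose $K\ge C_1k\log(2n)$, and let $u^*$ attain $\kappa(\mathcal F,\zeta)$. Since $g\in\mathcal F$ and $|u^*|\le K$, inequality (2) gives
$$G\le\|g\|_\infty+\tau\le\zeta+\|g\|_{u^*}+\tau\le\zeta+2\tau+\|\tilde g\|_{u^*}.$$
By (3), $G>\zeta+3\tau$. Therefore
$$\frac{\|\tilde g\|_{u^*}}G\ge1-\frac{\zeta+2\tau}{\zeta+3\tau}=\frac1{103}.$$

Consider the potential $\Psi(u)=\sum_yu^*(y)\log(nu(y))$. It starts at $0$ and is at most $k\log(n|u|)$. Since $\log(1+t)\ge t/2$ on $[0,1]$, each update increases it by at least $1/(2\cdot103^2)$.

If all $K$ iterations made an update, we would have
$$K\le2\cdot103^2\,k\log\big(n(K+1)\big).$$
Since $k\le n$ and $K\ge C_1k\log(2n)$, this is impossible for large $C_1$. ∎

**Lemma A.4 (Guarantee of $\mathtt{LearnDes}$).** *With probability at least $1-\delta$, $\mathtt{LearnDes}$ uses $\tilde O(nk(k+1/\beta)/\zeta^2)$ samples and returns a design with $|u|=O(k\log(2n))$. For every $x$, its decoder satisfies*
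$$\#\{m:|f_m(x)-w_x^\top f_m|>1.14\,\zeta\}\le\beta M.$$

**Proof.** Write $z_x=e_x-w_x$, and consider first the validation step. Given $u$ and the decoders, the noise in each $z_x^\top\hat f$ is Gaussian with standard deviation at most $2/\sqrt s$, because $w_x\in\mathcal W(u)$. By Gaussian tails and Lemma C.4, with probability at least $1-\delta'$ all these errors are at most $\tau$ and both of the following hold.

- Validation rejects if, for some $x$, more than $\beta M$ tasks have $|z_x^\top f_m|>\zeta+14\tau$.
- Validation accepts if, for every $x$, at most $\beta M/4$ tasks have $|z_x^\top f_m|>\zeta+12\tau$.

Intersect these events with (1), (2) and the events of Lemma A.1, over all stages. The total failure probability is at most $\delta$. The first validation property shows that any returned decoders have the required accuracy.

Suppose the algorithm reaches the first stage with $K\ge C_1k\log(2n)$. By Lemma A.3, it passes Step 2(c). By Step 2(b) and (1),
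$$\max_{\alpha\in\mathcal A}z_x^\top g_\alpha\le\zeta+10\tau\quad\text{for all }x.$$
Here we used $|w_x^\top(\hat g_\alpha-g_\alpha)|\le\|\hat g_\alpha-g_\alpha\|_u$.

The left side is the mean of the $K$ largest values of $|z_x^\top f_{m_i}|$. Thus fewer than $K$ of these values exceed $\zeta+10\tau$. Cauchy–Schwarz gives $\|z_x\|_1\le1+\sqrt{|u|}\le2\sqrt K$. Lemma A.1 now applies, and validation accepts.

The algorithm therefore returns by a stage with $K\le2C_1k\log(2n)$, and $|u|\le K$. Stage $K$ uses at most $2Ps(n+K)+nK^2s$ samples. Summing over stages and using $K=\tilde O(n)$ gives the claimed bound. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

The statistic $|u|w_x(y)r/u(y)$ in Algorithm 1 has mean $w_x^\top f_m$. Since $\mathbb E[r^2\mid y]\le2$, its second moment is at most $2|u|\sum_yw_x(y)^2/u(y)\le2|u|$. By Lemma C.4, with probability at least $1-\delta/2$,
$$|\check f_m(x)-w_x^\top f_m|\le\varepsilon/10\quad\text{for all }m,x.\tag{4}$$
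This step uses $\tilde O(M|u|/\varepsilon^2)$ samples.

**Proof of Theorem 4.1.** Apply Lemma A.4 to the convex hull of $\{\pm f_m\}$, which has the smallest effective dimension among models containing the tasks. Here $\zeta=2\varepsilon$ and $\beta=\eta/n$.

All but $n\beta M=\eta M$ tasks have decoder error at most $2.28\varepsilon$ at every arm. For these tasks, (4) gives $\|\check f_m-f_m\|_\infty\le2.38\varepsilon$, so the returned arm is $5\varepsilon$-optimal.

Since $k\le n$, the subroutine uses $\tilde O(n^2k/(\eta\varepsilon^2))$ samples. Adding the estimation cost and applying Lemma 3.1 gives both bounds. Stage $K$ solves at most $nK$ games, so the running time is polynomial. ∎

**Proof of Theorem 4.2.** Fix $x$ and let $\zeta=\varepsilon/(3R)$. Among the more than $\beta M$ tasks given by Assumption 3.2 for $z_x$, Lemma A.4 provides one with $|z_x^\top f_j|\le1.14\zeta$. Hence $\max_m|z_x^\top f_m|\le1.14R\zeta=0.38\varepsilon$.

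By (4), every estimate has error below $\varepsilon/2$. The sample bound follows from Lemma A.4. ∎

**Details for Remark 2.** In that setting $f_m(x)=x^\top Bh_m$, with $\|h_m\|_2\le L$ and $\frac1M\sum_mh_mh_m^\top\succeq\frac{c_0}kI_k$. Lemma C.2 bounds the effective dimension by $k$.

For any $z$, there is $v$ with $z^\top f_m=v^\top h_m$ for all $m$. These values have magnitude at most $L\|v\|_2$ and mean square at least $c_0\|v\|_2^2/k$. So at least a $c_0/(2kL^2)$ fraction of them have square at least $c_0\|v\|_2^2/(2k)$. Assumption 3.2 thus holds with $R=L\sqrt{2k/c_0}$ and $\beta=c_0/(4kL^2)$. The overhead is $\tilde O(nk^3/\varepsilon^2)$.

With known features, one may instead measure each pool, validation and virtual task to $\ell_\infty$ error $\tau/(2\sqrt K)$. By Lemma C.2, this costs $\tilde O(dK/\tau^2)$ samples each. It directly ensures (1), (2) and the validation accuracy. The overhead becomes $\tilde O(PdK/\tau^2)=\tilde O(dk^4/\varepsilon^2)$.

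## B Proofs for the Lower Bounds

### B.1 Proof of Theorem 5.1

Assume $\rho=\rho(\mathcal F,\varepsilon)>0$. Let $\pi$ range over finitely supported distributions on $\mathcal F_\varepsilon=\{f\in\mathcal F:\operatorname{osc}(f)>2\varepsilon\}$. By the minimax theorem,
$$\frac1\rho=\max_{\lambda\ge0,\,|\lambda|=1}\ \inf_{f\in\mathcal F_\varepsilon}\|f\|_\lambda^2=\inf_\pi\max_y\mathbb E_\pi f(y)^2.$$
Choose $\pi$ with $\mathbb E_\pi f(y)^2\le2/\rho$ for all $y$. Independently, let each task be $0$ with probability $1/2$, and otherwise a draw from $\pi$ multiplied by a uniform sign.

Let $v_m(y)$ be the expected number of pulls of $y$ in task $m$, given $f_m=0$. Then $\sum_m|v_m|\le2S$.

The $\varepsilon$-optimal sets of $f$ and $-f$ are disjoint. By Lemma C.1, the probability of solving task $m$, given that it is nonzero, is at most
$$\tfrac12+\tfrac12\mathbb E_\pi\|f\|_{v_m}\le\tfrac12+\tfrac12\sqrt{2|v_m|/\rho}.$$
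By Jensen's inequality, the expected fraction of failed tasks is at least $\frac12\big(\frac12-\sqrt{S/(M\rho)}\big)$. By hypothesis it is at most $\frac1{16}+\frac18$. Thus $S\ge M\rho/64$. ∎

### B.2 A Search Lemma

Divide the tasks into $Q\le M$ *types* of $\lfloor M/Q\rfloor$ identical tasks each, and set any remaining tasks to zero. Type $j$ has a base vector that vanishes on a set $S_j$ of $q\ge16$ arms.

Independently for each type, with probability $\omega\le1/2$, add a *needle*: a reward of $h$ at a uniformly random arm of $S_j$. The base vectors may be random, provided they are independent of the needles.

**Lemma B.1.** *Suppose $\omega\ge8\eta$ and $\omega Q\ge12$. Suppose also that, with probability at least $3/4$, an algorithm with budget $S$ returns the needle in all but $\eta M$ of the tasks that have one. Then $S\ge qQ/(128h^2)$.*

**Proof.** Let $Y_j$ be the fraction of type-$j$ tasks in which the needle is returned, with $Y_j=0$ if there is no needle.

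There are at least $\omega Q/2$ needles with probability at least $1-e^{-12/8}\ge3/4$. Missing $\eta M$ tasks reduces $\sum_jY_j$ by at most $2\eta Q\le\omega Q/4$. Hence $\sum_jY_j\ge\omega Q/4$ with probability at least $1/2$, and $\mathbb E\sum_jY_j\ge\omega Q/8$.

Let $v_j(x)$ be the expected number of pulls of $x$ in type $j$, given that this type has no needle. Then $\sum_j|v_j|\le2S$.

By Lemma C.1, planting a needle at $x$ raises the expected fraction of type-$j$ tasks returning $x$ by at most $h\sqrt{v_j(x)}/2$. Without a needle, these expected fractions sum to at most $1$ over $x$. Averaging over $x\in S_j$ and $j$, and using Jensen's inequality, gives
$$\mathbb E\sum_jY_j\le\omega Q\left(\frac1q+h\sqrt{\frac S{2qQ}}\right).$$
Compare the two bounds and use $q\ge16$. ∎

### B.3 Proof of Theorem 5.2

Choose large absolute constants $C_2,C_3$, and then $C_0$ large in terms of them. Set
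$$L=\Big\lfloor\frac k{C_2\log n}\Big\rfloor,\qquad l=\Big\lfloor\frac L{C_3\log(nM)}\Big\rfloor,\qquad q=n-L.$$
Then $q\ge\max\{n/2,96\}$ and $l\ge\log_2(16n)$.

*The per-task term.* Let $\mathcal F=[-1,1]^L\times\{0\}^q$. Uniform sampling gives $N(\mathcal F,\varepsilon)\le k/\varepsilon^2$. The vectors $11\varepsilon e_y$ for $y\le L$ show that $\rho(\mathcal F,5\varepsilon)\ge L/(121\varepsilon^2)$. Theorem 5.1 yields $S=\Omega(ML/\varepsilon^2)$.

*The overhead.* Use the construction of B.2 with
$$\omega=\max\{8\eta,16/M\},\qquad Q=\min\{M,\lfloor ql/(6\omega)\rfloor\},\qquad h=7\varepsilon.$$
These choices satisfy $\omega\le1/2$ and $\omega Q\ge12$. The base vector of type $j$ is $\varepsilon c_j$, where $c_j$ has independent uniform signs on the first $L$ arms and is zero elsewhere. Every $S_j$ consists of the last $q$ arms. Write $f^{(j)}$ for the resulting mean vector. A needle, when present, is the only $5\varepsilon$-optimal arm.

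We show that an oracle can explore the symmetric convex hull of these vectors cheaply. For $x>L$, let $J_x$ be the set of types with a needle at $x$. Its size is binomial with mean at most $l/6$. Thus $|J_x|\le l$ for all $x$, except with probability $n2^{-l}\le1/16$.

Define $w_x=\frac7L\sum_{i\in J_x}c_i$. For each type $j$,
$$w_x^\top f^{(j)}-f^{(j)}(x)=\frac{7\varepsilon}L\sum_{i\in J_x\setminus\{j\}}c_i^\top c_j.$$
Given the needles and $c_j$, the sum consists of at most $lL$ independent signs. By Hoeffding's inequality, the display exceeds $\varepsilon/4$ in absolute value with probability at most $2e^{-L/(1568l)}\le1/(16nM)$.

Hence, with probability at least $7/8$, we have $|w_x^\top f-f(x)|\le\varepsilon/4$ for all $x>L$ and all $f$ in the symmetric convex hull $\mathcal F$ of the tasks. On the same event,
$$\|w_x\|_2^2=\frac7L\sum_{j\in J_x}w_x^\top c_j\le\frac{7\cdot7.25\,l}L\le1.$$

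The oracle samples each of the first $L$ arms $O(\varepsilon^{-2}\log n)$ times and applies $w_x$ to estimate the others. With probability at least $3/4$, every estimate has error at most $\varepsilon/2$. Thus $N(\mathcal F,\varepsilon)\le k/\varepsilon^2$.

The given algorithm therefore succeeds on the random instance with probability at least $(7/8)^2>3/4$. Lemma B.1 gives
$$S=\Omega(nQ/\varepsilon^2)=\Omega\big(\min\{Mn,\ n^2l/\eta\}/\varepsilon^2\big).$$
Here we used that $Q=M$ when $\omega=16/M$. Since $l=\Omega(k/\log^2(nM))$, the two lower bounds together prove the theorem. ∎

### B.4 Proof of Theorem 5.3

Fix an integer $t>\max\{1,2/\gamma\}$. Let $p$ be a large prime, and put $r=\lceil p^{1/t}\rceil$. The arms consist of *index arms* $\mathbb F_p^2$ and *search arms* $(\mathbb F_p^2)^t$, so $n=p^2+p^{2t}$.

There are $p^r\ge\exp(n^{1/(3t^2)})$ polynomials over $\mathbb F_p$ of degree less than $r$. Set $c=1/(3t^2)$ and assign a different polynomial to each task. Let $Z_j\subseteq\mathbb F_p^2$ be the graph assigned to task $j$. Then $|Z_j|=p$ and $|Z_i\cap Z_j|<r$ for $i\ne j$.

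Use B.2 with $Q=M$, $\omega=1/2$, $h=1$ and $S_j=Z_j^t$. The base vector is $\frac12\mathbf 1_{Z_j}$ on the index arms and zero elsewhere. Our family consists of all realizations. A needle, when present, is the only $5\varepsilon$-optimal arm. Lemma B.1 gives $S\ge Mp^t/128=\Omega(M\sqrt n)$, which proves Part 3.

For Part 2, take $\mathcal F'=\{\pm f_j\}$. Using $O(p^2\log p)$ samples of the index arms, an oracle identifies both $j$ and the sign with probability at least $3/4$.

For Part 1, take $\mathcal F=\operatorname{conv}\{f_j\}$ and let $f=\sum_j\mu_jf_j\in\mathcal F$. Put
$$\theta=r/p,\qquad A=32/\varepsilon,\qquad v=\sum_j\mu_j\mathbf 1_{Z_j}.$$
For large $p$ we have $\theta\le\varepsilon/16$. With $O(p^4\log p)$ samples, the oracle obtains $\hat v$ with $\|\hat v-v\|_\infty\le\theta$, with probability at least $7/8$. We work on this event.

*Heavy components.* Let $\hat\mu_j=\frac1p\sum_{y\in Z_j}\hat v(y)$. The intersection bound gives $|\hat\mu_j-\mu_j|\le2\theta$. Define $H=\{j:\hat\mu_j\ge(A+2)\theta\}$. Then $|H|\le1/(A\theta)$, and $\mu_j\le(A+4)\theta$ for $j\notin H$.

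*Light components.* Define
$$v'=\sum_{j\notin H}\mu_j\mathbf 1_{Z_j},\qquad\hat v'=\hat v-\sum_{j\in H}\hat\mu_j\mathbf 1_{Z_j}.$$
They satisfy
$$\|\hat v'-v'\|_\infty\le\theta+2/A\le\varepsilon/8,\qquad\|v'\|_2^2\le p\sum_{j\notin H}\mu_j^2+r\le(A+5)r.$$
Every member of $I=\{y:\hat v'(y)\ge3\varepsilon/8\}$ has $v'(y)\ge\varepsilon/4$. Hence $|I|=O(r/\varepsilon^3)$.

*Candidates.* Suppose a search arm $x=(y_1,\dots,y_t)$ has $f(x)\ge\varepsilon/2$ and is not the needle of a task in $H$. Then $v'(y_i)\ge f(x)$ for every $i$, so $x\in I^t$.

The index arms, the needles of $H$ and the set $I^t$ therefore contain every arm of reward at least $\varepsilon/2$. Since $r^t\le2^tp$, there are $O_{\varepsilon,t}(p^2)$ such candidates. Uniform sampling finds an arm within $\varepsilon/2$ of the best candidate with probability at least $7/8$. All mean rewards are nonnegative, so this arm is $\varepsilon$-optimal.

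The total cost is $O_{\varepsilon,t}(p^4\log p)$. This is at most $n^\gamma$ for large $p$, because $2t\gamma>4$. ∎

## C Technical Tools

**Lemma C.1 (Change of Measure; see Kaufmann et al., 2016).** *Suppose two instances differ by adding $f$ to the means of some tasks. Let $v(y)<\infty$ be the expected number of pulls of $y$ in those tasks under the first instance. Then the expectations of any $[0,1]$-valued function of the algorithm's output differ by at most $\|f\|_v/2$. This remains true when the other parameters are drawn from a common prior.*

This combines Pinsker's inequality with the divergence decomposition, which bounds the KL divergence by $\|f\|_v^2/2$.

**Lemma C.2 (G-optimal Design; Kiefer and Wolfowitz, 1960; Allen-Zhu et al., 2017).** *Every $r$-dimensional subspace of $\mathbb R^n$ has a design with $|u|=r$ such that $\|f\|_\infty\le\|f\|_u$ on the subspace. If the subspace is known and the noise is $O(1)$-sub-Gaussian, least squares on a rounded design attains $\ell_\infty$ error $t\le1$ with probability $1-\delta$ from $O(rt^{-2}\log(n/\delta))$ samples.*

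**Lemma C.3 (Johnson–Lindenstrauss).** *For $q\ge2$ vectors and $t\in(0,1/2]$, there is a matrix $\Pi$ with $O(t^{-2}\log q)$ rows such that every pair $a,b$ of these vectors satisfies $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le t\|a\|_2\|b\|_2$.*

**Lemma C.4 (Chernoff Bounds and Median of Means).** *A binomial variable $X$ with mean $\mu$ satisfies:*

- *$\Pr(X\le\mu/2)\le e^{-\mu/8}$;*
- *$\Pr(X\ge2\nu)\le e^{-\nu/3}$ for $\nu\ge\mu$;*
- *$\Pr(X\ge l)\le2^{-l}$ for $l\ge6\mu$.*

*For i.i.d. observations of variance at most $\sigma^2$, the median of $O(\log(2/\delta))$ block means, each of at least $\lceil4\sigma^2/t^2\rceil$ observations, has error at most $t$ with probability at least $1-\delta$.*
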